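# Non-Uniform Scaling Formation Control over Directed Sensing Graphs: The Sharp Connectivity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-uniform scaling control lets a few leaders stretch a formation by different factors along different axes. On a bidirectional 2-rooted sensing graph, a stabilizing matrix-valued Laplacian exists whenever the agents have distinct nominal values in each coordinate. This article asks how much connectivity gives the same guarantee when sensing is directed. For $n$ agents and freely chosen constraint weights, the answer is $\sqrt{2n/3}+O(1)$. More precisely, the smallest $k$-rooted formation with distinct coordinates that cannot be stabilized has more than $k(3k-1)/2$ and at most $(3k-2)(k+1)/2$ agents for every $k\ge2$. The upper bound is exact for all sufficiently large $k$, and is attained by line arrangements from the orchard problem. We also ask how far a nominal configuration can be kept from the singular configurations of all $k$-rooted graphs at once. The best normalized distance is at most exponentially small in $n$ for $k=2$, and at least inverse polynomial for $k\ge3$. A six-agent example illustrates the obstruction.

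## I. Introduction

In formation maneuver control, leaders select a transformation of a nominal shape, and followers reproduce it from local measurements. The available transformations depend on the local constraints. Complex Laplacians provide similarities [4], and signed Laplacians provide affine maps [5], [6]. He and Jing [1] introduced matrix-valued constraints that provide non-uniform scaling of positions, together with scaling of attitudes, using two leaders.

A distinctive feature of [1] is that its non-degeneracy conditions are explicit. They require only that certain products of coordinate differences be nonzero. Hence any nominal configuration with distinct coordinates works on every bidirectional 2-rooted graph, and the shape can be designed before the graph is known. Later work treats agent joining [2] and general changes of an undirected graph [3]. Directed sensing is left open in [1].

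For directed graphs, each coordinate is a one-dimensional affine formation, so 2-rootedness suffices at *generic* configurations [5]. Recent work on directed sensing also takes a generic viewpoint [7]. However, a designed formation, such as an equally spaced one, need not be generic. When every follower has two neighbors, the relevant determinants are those of the hypertrees of Castravet and Tevelev [8], which can vanish at distinct coordinates. These results do not say whether redundant sensing removes such singularities, or how much redundancy is needed. To our knowledge, this question has not been posed before.

Our contributions are the following.

1. We characterize, by line arrangements, the vectors of distinct coordinates that are stabilizable on every directed graph of a given connectivity (Theorem IV.1).
2. We prove that the connectivity needed for all configurations with distinct coordinates is $\sqrt{2n/3}+O(1)$. We also find the exact size of the smallest counterexample for all large $k$ (Theorem IV.2). Unlike [5], no genericity is assumed. Unlike [1], [3], no sensing link has to be reciprocated.
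3. We show that equal spacing, and a general-position formation with a free choice of scaling direction, both fail on suitable graphs with $O(k^2)$ agents (Theorem V.1). We then bound the largest clearance from all singular configurations (Theorem V.2).

Sections II and III give the preliminaries and the problem. Section IV derives the threshold, and Section V studies the nominal configuration. Sections VI–VIII contain an example, a discussion and the conclusion. Longer proofs are in the Appendix.

## II. Preliminaries

### A. Notations

We write $a^+=\max(a,0)$, and $R(\theta)$ for the planar rotation by $\theta$. The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$. A matrix is *positive stable* if all its eigenvalues have positive real parts. Given $x\in\mathbb R^n$, a vector $u\in\mathbb R^n$ is *affine on* an index set $B$ if there are $a,b\in\mathbb R$ with $u_i=ax_i+b$ for all $i\in B$.

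### B. Graph Theory

The sensing graph $G=(V,E)$ is directed, with $V=\{1,\dots,n\}$. An edge $(i,v)$ means that $v$ senses $i$. Let $N_v=\{i:(i,v)\in E\}$ and $\bar N_v=N_v\cup\{v\}$. The graph comes with a set $V_l$ of $m\ge2$ leaders, and $V_f=V\setminus V_l$ is the set of followers. For $S\subseteq V_f$, put $\partial S=\big(\bigcup_{v\in S}N_v\big)\setminus S$. Throughout, $k\ge2$.

**Definition II.1.** The graph $G$ is *$k$-anchored* if every nonempty $S\subseteq V_f$ satisfies $|\partial S|\ge k$ or $\partial S\supseteq V_l$.

For $m=k$, this is the usual $k$-rooted condition [5]: after fewer than $k$ agents are deleted, every remaining follower is reachable from a leader. Indeed, deleting $\partial S$ isolates $S$. Conversely, if a deletion isolates $v$, the agents that can still reach $v$ form a set $S$ whose boundary was deleted.

For $m=2$, the definition says that deleting fewer than $k$ agents never cuts a remaining follower off from a remaining leader. It therefore also measures redundancy in the two-leader setting of [1].

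## III. Problem Formulation

### A. Nominal Formation and Matrix-Valued Laplacian

As in [1], agent $v$ is a single integrator with state $g_v=[p_v^\top,\phi_v]^\top\in\mathbb R^3$, consisting of position and yaw. Fix nominal states $\tilde g_v$ and a scaling direction $\theta$. With $\varTheta=\operatorname{diag}(R(\theta),1)$, write
$$\varTheta^\top\tilde g_v=[x^1_v,x^2_v,x^3_v]^\top .$$
We call $x^1,x^2,x^3\in\mathbb R^n$ the *channels*. The target space is
$$\varPi=\{g:\ g_v=\varTheta\operatorname{diag}(s)\varTheta^\top\tilde g_v+\tau\ \text{ for all }v,\quad s,\tau\in\mathbb R^3\}.$$

**Definition III.1.** A vector is *separated* if its entries are distinct. A nominal formation $(G,\tilde g,\theta)$ is separated if its three channels are.

The leaders rest at their states in some $g^*\in\varPi$, and the followers apply
$$\dot g_v=-\sum_{i\in N_v}M_{vi}(g_i-g_v),\qquad M_{vi}\in\mathbb R^{3\times3}.\tag{1}$$
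Set $M_{vv}=-\sum_{i\in N_v}M_{vi}$, and let all other blocks, including the leader rows, be zero. The Laplacian $M$ is *admissible* if $M\varPi=0$. Its follower block is denoted by $M_{ff}$.

**Definition III.2.** A nominal formation is *stabilizable* if some admissible $M$ has a positive stable $M_{ff}$.

In that case (1) drives $g$ to $g^*$ globally and exponentially.

For a single channel $x$, let $K_v$ be the space of row vectors supported on $\bar N_v$ that annihilate $1_n$ and $x$. A vector $u$ is annihilated by $K_v$ exactly when it is affine on $\bar N_v$. If $x$ is separated, $K_v$ is spanned by the three-agent constraints of [1],
$$(x_j-x_v)(u_i-u_v)+(x_v-x_i)(u_j-u_v),\qquad i,j\in N_v.\tag{2}$$

We call $(G,x)$ stabilizable if there are rows $L_v\in K_v$, $v\in V_f$, whose follower block $L_{ff}$ is positive stable. If all three channels are stabilizable, so is the formation, with
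$$M_{vi}=\varTheta\operatorname{diag}(L^1_{vi},L^2_{vi},L^3_{vi})\varTheta^\top .$$
This is the controller of [1] with one diagonal gain for each constraint.

### B. Hidden Deformations

**Definition III.3.** A *hidden deformation* of $(G,x)$ is a nonzero $u\in\mathbb R^n$ that vanishes on $V_l$ and is affine on $\bar N_v$ for every follower $v$.

**Lemma III.1.** *Suppose that a channel has a hidden deformation. Consider any follower law $\dot g_v=F_v\big((g_i)_{i\in\bar N_v}\big)$, linear or not, that vanishes on $\varPi$. Then each $g^*\in\varPi$ lies on a line of equilibria with the same leader states. In particular, $M_{ff}$ is singular for every admissible $M$.*

*Proof.* Let $u$ be a hidden deformation of channel $c$, and put $g_v=g_v^*+\lambda u_v\varTheta e_c$ for $\lambda\in\mathbb R$. On the set $\bar N_v$ of each follower, this state agrees with an element of $\varPi$. Hence every $F_v$ vanishes at it. ∎

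### C. Problem Statement

**Problem III.1.** Determine the least number $n^*(k)$ of agents in a separated nominal formation that has a $k$-anchored sensing graph and is not stabilizable.

By [1], no such formation exists among bidirectional 2-rooted graphs.

## IV. Stabilizability and Line Arrangements

Plot a hidden deformation as the points $(x_v,u_v)$. Every follower is then collinear with its neighbors, and high connectivity forces the resulting lines to share many points. We show that this observation gives an exact criterion, and then solve the resulting extremal problem.

### A. Dense Arrangements

**Definition IV.1.** Let $x$ be separated. An *arrangement over $x$* consists of a vector $u\in\mathbb R^n$, a finite set $T$ of distinct non-vertical lines, and sets $P_\ell\subseteq\{v:(x_v,u_v)\in\ell\}$ for $\ell\in T$. For $U\subseteq T$, put
$$P_U=\bigcup_{\ell\in U}P_\ell,\qquad f(U)=\sum_{\ell\in U}|P_\ell|-|P_U| .$$
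The arrangement is *$k$-dense* if $|T|\ge2$ and $f(T)\ge k(|T|-1)$. It is *minimal* if no other $k$-dense arrangement results from deleting lines, or elements of the sets $P_\ell$.

Every $k$-dense arrangement contains a minimal one.

**Lemma IV.1.** *A minimal $k$-dense arrangement has the following properties.*

- *(a) $f(U)\le k(|U|-1)$ for every nonempty $U\subseteq T$, with equality for $U=T$.*
- *(b) Every agent of $P_T$ lies in at least two sets $P_\ell$, and $|P_\ell|\ge k+1$ for every $\ell$.*

*Proof.* Deleting an agent from one set lowers $f(T)$ by one if the agent lies in another set, and by zero otherwise. This gives the equality in (a) and the first claim in (b). We have $f(U)=0$ for $|U|=1$. Minimality gives $f(U)<k(|U|-1)$ for $2\le|U|<|T|$. Two lines share at most one point, so $|T|\ge3$. Hence $|P_\ell|=f(T)-f(T\setminus\{\ell\})>k$. ∎

### B. Characterization of Stabilizability

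**Theorem IV.1.** *Let $x\in\mathbb R^n$ be separated.*

- *(a) If there is no $k$-dense arrangement over $x$, then $(G,x)$ is stabilizable for every $k$-anchored $G$. Moreover, all principal minors of $L_{ff}$ can be taken nonzero.*
- *(b) If there is one, then for each $2\le m\le k$ there is a $k$-anchored $G$ with $m$ leaders such that $(G,x)$ has a hidden deformation. Each follower of $G$ has at most $k$ neighbors.*

*Proof.* See Appendix A. ∎

**Remark IV.1.** Lines evaluated at $x$ form a Reed–Solomon code of dimension two. The function $f$ is the weight used in list decoding by Shangguan and Tamo [9]. Passing to a minimal dense hypergraph and orienting it, as we do in (b), is a technique used in [11] and based on [12]. The new point is the equivalence with stabilizability.

### C. The Connectivity Threshold

**Theorem IV.2.** *For every $k\ge2$,*
$$\frac{k(3k-1)}2+1\ \le\ n^*(k)\ \le\ \frac{(3k-2)(k+1)}2 .\tag{3}$$
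*There is an absolute constant $k_0$ such that*
$$n^*(k)=\frac{(3k-2)(k+1)}2\qquad\text{for all }k\ge k_0.\tag{4}$$
*For every $n\ge n^*(k)$ and $2\le m\le k$, some separated formation with $n$ agents, $m$ leaders and a $k$-anchored graph has a hidden deformation.*

*Proof.* See Appendix B. ∎

By (3), the least $k$ that guarantees stabilizability of all separated $n$-agent formations is
$$k=\sqrt{2n/3}+O(1).$$
This holds both for $k$-rooted graphs and for $k$-anchored graphs with two leaders. By Lemma III.1, coupled channels or nonlinear static feedback cannot repair the counterexamples.

**Remark IV.2.** Counting pairs of lines, as in the Johnson bound of coding theory, gives a lower bound of about $k^2$. Finite projective planes show that such counting cannot give a larger leading constant. The constant $3/2$ uses the topology of the real plane.

**Remark IV.3.** The bounds in (3) give $n^*(2)=6$, but (4) does not hold for every $k$. There are 16 real lines with 37 triple points [13]. These points and one further intersection give $f(T)=75=5\cdot15$. Hence $n^*(5)\le38$, whereas (4) would give 39.

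## V. Design of the Nominal Configuration

Theorem IV.2 concerns the worst separated configuration. We next consider configurations that a designer might choose, and then the best possible choice.

### A. Structured Configurations

**Theorem V.1.**

- *(a) Let $B$ be a positive integer. If a separated $x$ has at least $k(2B-1)$ entries in $\{0,1,\dots,B^2-1\}$, then it has a hidden deformation on some $k$-rooted graph. In particular, every equally spaced channel with $n\ge4k^2$ has one.*
- *(b) There is a $k$-rooted formation of $k(2k-1)$ agents, with no three nominal positions collinear, that has a hidden deformation for every scaling direction $\theta$.*

*Proof.* (a) Take the $2B$ lines $Y=X-2Bi$ and $Y=-X+2j$, where $0\le i,j<B$. The lines with indices $i$ and $j$ meet at abscissa $Bi+j$. Each of the given entries therefore contributes one to $f(T)$, and Theorem IV.1(b) applies. For equal spacing, normalize $x$ affinely and take $B=2k$.

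(b) Choose generic $z_1,\dots,z_{2k}\in\mathbb R^2$. Index the agents by pairs $\{i,j\}$, with nominal positions $z_i+z_j$. These positions are a generic linear image of distinct $0/1$ vectors, so no three are collinear.

Put $\xi_i=[\cos\theta,\sin\theta]z_i$, so that $x^1_{\{i,j\}}=\xi_i+\xi_j$. Let $P_i$ be the set of pairs containing $i$. The vector
$$u_{\{i,j\}}=(\xi_i-\xi_1)(\xi_j-\xi_1)$$
is affine on every $P_i$ and vanishes on $P_1$. It is nonzero for every $\theta$, because at most two of the $\xi_i$ equal $\xi_1$.

The sets $P_i$ have $f(U)=\binom{|U|}2$, so they have the properties listed in Lemma IV.1. The graph constructed in Appendix A depends only on these sets, and thus not on $\theta$. Its leaders lie in $P_1$, and each follower's set $\bar N_v$ lies in some $P_i$. Hence $u$ is a hidden deformation. ∎

**Remark V.1.** For distinct positions on a bidirectional 2-rooted graph, only finitely many scaling directions have to be avoided [1]. Part (b) shows that this design rule has no directed counterpart at any fixed connectivity.

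### B. Clearance from Singular Configurations

Let $\mathcal B_k\subset\mathbb R^n$ consist of the vectors that are not separated, together with those that are not stabilizable on some $k$-anchored graph. All choices of leaders are allowed. Define the *clearance*
$$\mu_k(n)=\max_{x\in[0,1]^n}\operatorname{dist}_\infty(x,\mathcal B_k).$$
This is the largest tolerance with which a normalized channel can be specified before the graph is known. If only bidirectional 2-rooted graphs were allowed, it would equal $1/(2n-2)$.

**Theorem V.2.** *There is an absolute constant $c>0$ such that, for all $n\ge3$,*
$$\mu_2(n)\le2n^32^{-n},\qquad c\,n^{-\gamma_k}\le\mu_k(n)\le\frac{8k^2}{n^2}\quad(k\ge3),$$
*where $\gamma_3=96$ and $\gamma_k=4(k+1)/(k-3)$ for $k\ge4$.*

*Proof.* See Appendix C. ∎

Thus every configuration, generic or not, is exponentially close to $\mathcal B_2$. One additional unit of connectivity makes polynomial clearance possible.

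**Remark V.2.** A similar contrast is known for the field size of Reed–Solomon codes that meet the generalized Singleton bound exactly [22] or approximately [10], [11]. The bounds in [10], [11] grow exponentially with the list size. Here that parameter is the number of lines, which is unbounded, so we use a dimension estimate instead.

## VI. An Example

Take six agents with $x_v=v$, leaders $1$ and $2$, and
$$N_3=\{1,5\},\quad N_4=\{1,2\},\quad N_5=\{4,6\},\quad N_6=\{2,3\}.$$
The graph is 2-rooted, and each follower has two neighbors, as in the graphs built from dual-entry paths in [1]. With $x_{ij}=x_i-x_j$, the constraints (2) give
$$\det L_{ff}=x_{12}\,(x_{15}x_{46}x_{23}+x_{31}x_{54}x_{62}).$$
At $x_v=v$ the second factor is $-8+8=0$.

The hidden deformation is $u=[0,0,1,0,2,4]^\top$. Followers $3,4,5,6$ see exact scalings with slopes $\tfrac12,0,2,1$, respectively, so none of them detects an error. The points $(x_v,u_v)$ form a complete quadrilateral, which is the six-point hypertree of [8]. By Theorem IV.2, no 2-rooted example has fewer agents.

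## VII. Discussions

### A. Moving Leaders

Below the threshold, Theorem IV.1(a) makes $M_{ff}$ and every follower block $M_{vv}$ invertible. The velocity-feedback design of [1], [6] then takes the form
$$\dot g_v=-M_{vv}^{-1}\sum_{i\in N_v}M_{vi}\big(\dot g_i+\kappa(g_i-g_v)\big),\qquad\kappa>0.$$
It gives $\frac d{dt}Mg=-\kappa Mg$. If the leaders follow a differentiable trajectory in $\varPi$, the follower error therefore decays at rate $\kappa$.

### B. Limitations

The positive results allow the constraint weights to be chosen centrally. They make no claim about the unweighted sum of constraints in [1], and give no bound on the gains. The constant $k_0$ is inherited from [14] and is very large. The exponents in Theorem V.2 do not match.

## VIII. Conclusion

With directed sensing, distinct nominal coordinates guarantee stabilizability only when the connectivity reaches $\sqrt{2n/3}+O(1)$. The obstruction is a dense line arrangement, and its least size has been determined exactly for large $k$. The remaining values of $n^*(k)$ and the exponent of $\mu_k(n)$ for $k\ge3$ are open.

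## IX. Appendix

### A. Proof of Theorem IV.1

We use two classical results.

**Lemma IX.1** (Rado [18]). *Subspaces $W_v$, $v\in F$, contain linearly independent vectors $w_v\in W_v$ if and only if $\dim\sum_{v\in S}W_v\ge|S|$ for all $S\subseteq F$.*

**Lemma IX.2** (Fisher and Fuller; see [19]). *If all leading principal minors of a real square matrix $A$ are nonzero, then $DA$ is positive stable for some real diagonal $D$.*

*Proof of (a).* We claim that, for every nonempty $S\subseteq V_f$, no nonzero $u$ supported on $S$ is affine on $\bar N_v$ for all $v\in S$.

Suppose that such a $u$ exists. For $v\in S$, let $\ell_v$ be the line through the points $(x_i,u_i)$, $i\in\bar N_v$. For $v\notin S$, let $\ell_v$ be the horizontal axis $\ell_0$. The set $T$ of these lines contains $\ell_0$ and, since $u\ne0$, another line.

Let $P_\ell$ consist of all agents whose points lie on $\ell$. The sets $O_\ell=\{v:\ell_v=\ell\}\subseteq P_\ell$ partition $V$. For $\ell\ne\ell_0$, we have $O_\ell\subseteq S$ and $\partial O_\ell\subseteq P_\ell\setminus O_\ell$. All leaders lie on $\ell_0$, so $\ell$ contains at most one of them. Definition II.1 therefore gives $|\partial O_\ell|\ge k$, and
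$$f(T)=\sum_{\ell\in T}|P_\ell\setminus O_\ell|\ge k(|T|-1).$$
This contradicts the hypothesis and proves the claim.

By the claim, the restriction of $\sum_{v\in S}K_v$ to the columns in $S$ has dimension $|S|$. Fix $F\subseteq V_f$, and apply Lemma IX.1 to the restrictions of $K_v$, $v\in F$, to the columns in $F$. It follows that the principal minor indexed by $F$ is a nonzero polynomial on $\prod_vK_v$. Some choice of rows makes all these finitely many polynomials nonzero. Lemma IX.2 completes the proof, since scaling a row keeps it in $K_v$.

*Proof of (b).* Take a minimal arrangement and a line $\ell_0\in T$, and write $P_0=P_{\ell_0}$. After subtracting an affine function, we may assume that $\ell_0$ is the horizontal axis. Set $u_v=0$ for $v\notin P_T$. Then $u\neq0$, because any other line contains at least two of the points.

For $U\subseteq T\setminus\{\ell_0\}$, Lemma IV.1(a) applied to $U\cup\{\ell_0\}$ gives
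$$|P_U\setminus P_0|\ge\sum_{\ell\in U}(|P_\ell|-k),$$
with equality for $U=T\setminus\{\ell_0\}$. Apply Hall's theorem with $|P_\ell|-k$ copies of each $\ell\ne\ell_0$. It partitions $P_T\setminus P_0$ into sets $O_\ell\subseteq P_\ell$ with $|O_\ell|=|P_\ell|-k$.

Choose $m$ leaders in $P_0$. Let each agent of $O_\ell$ sense the $k$ agents of $P_\ell\setminus O_\ell$, and let every other follower sense all leaders. Then $u$ is a hidden deformation.

It remains to check Definition II.1 for a nonempty $S\subseteq V_f$. If $S$ contains an agent outside $\bigcup O_\ell$, then $\partial S\supseteq V_l$. Otherwise let $U=\{\ell:O_\ell\cap S\ne\emptyset\}$. Every agent of $P_U\setminus\bigcup_{\ell\in U}O_\ell$ belongs to $\partial S$, so
$$|\partial S|\ge|P_U|-\sum_{\ell\in U}(|P_\ell|-k)=k|U|-f(U)\ge k.\qquad∎$$

### B. Proof of Theorem IV.2

A line is *ordinary* for a point set if it contains exactly two of its points. We need three published results and one consequence.

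**Lemma IX.3** (Melchior [15]). *Consider finitely many lines in the real projective plane, not all concurrent. If $c_r$ points lie on exactly $r$ of them, then $c_2\ge3+\sum_{r\ge4}(r-3)c_r$.*

**Lemma IX.4** (Pach and Tóth [17]). *A simple graph with $\nu$ vertices and $e$ edges has crossing number at least $2e-7\nu$. If $e\ge7.5\nu$, its crossing number is at least $e^3/(33.75\nu^2)$.*

The first bound follows by deleting edges one at a time. While more than $4\nu$ edges remain, some edge is crossed twice [17]. While more than $3\nu$ remain, some edge is crossed.

**Lemma IX.5** (Green and Tao [14, Theorems 1.5 and 2.5]). *Let $t$ be sufficiently large, and let a set of $t$ points in the real projective plane have at most $t$ ordinary lines. Then one of the following holds.*

- *At least $t/2-O(1)$ of the points are collinear.*
- *The set differs in $O(1)$ points from a coset $C=H+g$, with $3g\in H$, of a finite subgroup $H$ of the smooth real points of an irreducible cubic.*

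*In the second case, the smooth real points form the group $\mathbb R/\mathbb Z$ or $\mathbb R/\mathbb Z\times\mathbb Z/2\mathbb Z$. Three of them, counted with multiplicity, are collinear exactly when they sum to zero.*

**Lemma IX.6.** *For sufficiently large $t$, a set $Y$ of $t$ points with at most $t/3$ on any line has at least $t-3$ ordinary lines.*

*Proof.* We adapt the orchard argument of [14]. Suppose that the claim fails, and take $C$ from Lemma IX.5.

All but at most three points $p\in C$ satisfy $3p\ne0$. The tangent at such a point meets the cubic only in $p$ and $-2p\in C$. These tangents are distinct ordinary lines of $C$, so $Y\ne C$. A point of the plane lies on at most six tangents, so $t-O(1)$ of them are also ordinary for $Y$.

Fix $q$ in the symmetric difference of $Y$ and $C$. It suffices to find $t/6-O(1)$ ordinary lines of $Y$ through $q$, since the total then exceeds $t$. Only $O(1)$ lines through $q$ contain another point of the symmetric difference, and we discard these.

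*Case 1: $q\in C$.* The triples $\{q,p,-p-q\}$ with $p\in C$ give $t/2-O(1)$ ordinary lines of $Y$.

*Case 2: $q\notin C$ lies on the cubic.* A line through two points of $C$ meets the cubic only in $C$. Thus joining $q$ to the points of $C$ gives $t-O(1)$ ordinary lines.

*Case 3: $q$ is not on the cubic.* Call a line through $q$ exceptional if it is tangent or contains the singular point. There are at most seven such lines. At least $|C|/3$ lines through $q$ meet $C$, and each non-exceptional one contains one or three points of $C$.

Order the lines through $q$ that meet $C$ cyclically. Consider two consecutive ones whose closed sector contains no exceptional line, and suppose that both contain three points of $C$. As a line sweeps the sector, its three intersections with the cubic trace arcs between adjacent points of $C$. Adjacent points differ by $\pm1/\eta$, where $\eta\ge|H|/2$ is the number of elements of $H$ in the identity component. Both triples sum to zero, so $\pm1\pm1\pm1\equiv0\pmod\eta$. This is impossible for $\eta>3$.

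Hence at least $|C|/6-O(1)$ lines through $q$ contain exactly one point of $C$, as required. ∎

*Proof of Theorem IV.2.* The channels can be chosen independently. By Theorem IV.1 and Lemma III.1, $n^*(k)$ is therefore the least value of $|P_T|$ over all $k$-dense arrangements. The last assertion of the theorem follows by appending distinct entries to $x$ and applying Theorem IV.1(b).

**Step 1: the upper bound.** We use the dual of the classical cubic construction for the orchard problem [13], [14]. Let $t=3k-1$ and $\alpha_j=\pi j/t$. Consider the pairwise non-parallel lines
$$\ell_j:\quad X\cos\alpha_j+Y\sin\alpha_j=\sin3\alpha_j,\qquad 0\le j<t .$$
The point $(X,Y)$ lies on $\ell_j$ exactly when $w=e^{2\mathrm i\alpha_j}$ is a root of
$$w^3-(Y+\mathrm iX)w^2+(Y-\mathrm iX)w-1 .$$
The roots have product one. Hence the lines through $\ell_i\cap\ell_j$ are exactly $\ell_i$, $\ell_j$ and $\ell_{-i-j}$, with indices modulo $t$.

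The double points correspond to the pairs $\{j,-2j\}$ with $j\ne0$. Since $3\nmid t$, there are $t-1$ of them. The remaining pairs form $(t-1)(t-2)/6$ triple points. Taking all intersection points as agents gives
$$f(T)=(t-1)+\frac{(t-1)(t-2)}3=k(t-1),$$
$$|P_T|=\frac{(t-1)(t+4)}6=\frac{(3k-2)(k+1)}2=:n_0 .$$
A generic rotation makes the abscissae distinct and the lines non-vertical.

**Step 2: three counting inequalities.** Take a minimal $k$-dense arrangement with $t$ lines, and let $P$ be its set of $h=|P_T|$ points. Let $r_p\ge2$ be the number of lines through $p\in P$, and put
$$A=\sum_{p\in P}(r_p-1)\ge k(t-1),\qquad a=A/h .$$
By Lemma IV.1(b), each line contains at least three points of $P$, so the lines are not concurrent. Let $c_r$ count all their projective intersection points of multiplicity $r$. Then
$$t(t-1)=\sum_{r\ge2}r(r-1)c_r .$$

Since $r(r-1)\ge2(r-1)$, we have $t\ge2k$. Since $r(r-1)\ge4(r-1)-2$ for integers $r$,
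$$2h\ge(t-1)(4k-t).\tag{5}$$
Put $\Sigma=\sum_{r\ge5}(r-3)(r-4)c_r$. The identity $r(r-1)=6(r-2)+(r-3)(r-4)$ gives
$$6h\ge6A-t(t-1)+2c_2+\Sigma.\tag{6}$$
Lemma IX.3 gives $c_2\ge3+\sum_{p\in P}(r_p-3)=3+A-2h$. Substituting this into (6) yields
$$10h\ge(t-1)(8k-t)+6.\tag{7}$$

**Step 3: a crossing inequality.** We show that
$$a\ge3\quad\Longrightarrow\quad\frac h{k^2}+\frac1{3k}>1.52 .\tag{8}$$
We apply Székely's method [16] on the sphere. Lift the lines to great circles and $P$ to $2h$ vertices, and join consecutive vertices on each circle. Every edge is shorter than a half circle, so the graph is simple. It has $2h(a+1)$ edges.

Two circles produce two crossings unless they meet at vertices. The number of crossings is therefore
$$t(t-1)-\sum_{p\in P}r_p(r_p-1)\le t(t-1)-ha(a+1),$$
where the inequality is by convexity.

For $3\le a\le6.5$, the first bound of Lemma IX.4 gives
$$t(t-1)/h\ge a^2+5a-10>1.52a^2 .$$
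The last inequality holds at both endpoints, and hence between them by concavity. For $a\ge6.5$, the second bound gives
$$\frac{t(t-1)}h\ge a^2+a+\frac8{135}(a^3+3a^2)\ge a^2\Big(1+2\sqrt{\tfrac8{135}}+\tfrac8{45}\Big)>1.52a^2 .$$
On the other hand, $t-1\le ah/k$ implies
$$t(t-1)\le a^2h\Big(\frac h{k^2}+\frac1{ak}\Big).$$
This proves (8).

**Step 4: the lower bound for every $k$.** The right sides of (5) and (7) are concave in $t$, so it suffices to check the endpoints of each range.

- If $2k\le t\le3k-1$, then (5) gives $h\ge\min\{k(2k-1),n_0\}=n_0$.
- If $3k\le t\le5k+1$, then (7) gives $10h\ge5k(3k-1)+6$.
- If $t\ge5k+2$ and $h\le k(3k-1)/2$, then $a>3$ and $h/k^2+1/(3k)<3/2$. This contradicts (8).

In every case $h>k(3k-1)/2$, which proves (3).

**Step 5: the exact value.** Let $k\ge50$, and suppose that $h\le n_0-1$. By Step 4, $t\ge3k$.

If $t\ge5k-3$, then $a\ge(10k-8)/(3k+1)\ge3$. Also $h/k^2+1/(3k)<3/2+1/k\le1.52$, which contradicts (8).

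If $3k+5\le t\le5k-4$, then (7) gives $10h\ge(3k+4)(5k-5)+6=10n_0-4$. This contradicts $h\le n_0-1$.

Hence $t=3k+j$ with $0\le j\le4$. Now (6) gives
$$2c_2+\Sigma\le6(n_0-1)-(t-1)(6k-t)=2t-12+j(j-3)\le2t-8 .$$
Thus $c_2\le t-4$, and no point lies on more than $4+\sqrt{2t}$ lines. For large $k$, the $t$ points dual to the lines contradict Lemma IX.6. This proves (4). ∎

### C. Proof of Theorem V.2

Let $Z_h\subset\mathbb R^h$ be the set of separated vectors that carry a minimal $k$-dense arrangement using all $h$ entries. Put $\beta_3=23/24$, and $\beta_k=4/(k+1)$ for $k\ge4$. Then $\gamma_k=4/(1-\beta_k)$.

**Lemma IX.7.** *For $k\ge3$, the set $Z_h$ is semialgebraic and $\dim Z_h\le\beta_kh$.*

*Proof.* Fix one of the finitely many possible set systems $(P_\ell)$. Its realizations $(x,u)$, with $x$ separated and the lines distinct, form a semialgebraic set. Let $d$ be the dimension of its projection to $x$.

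Order the agents. Call a line $\ell$ with $v\in P_\ell$ *known at $v$* if two earlier agents lie in $P_\ell$. Let $j_v$ be the number of lines known at $v$. Given the earlier points, the point of $v$ has at most $(2-j_v)^+$ degrees of freedom. Adding an affine function to $u$ leaves $x$ unchanged, so
$$d\le\sum_v(2-j_v)^+-2.\tag{9}$$

In a uniformly random order, a given line through $v$ is unknown with probability $2/|P_\ell|\le2/(k+1)$. Every agent lies in two sets, so averaging (9) gives $d\le4h/(k+1)$. This settles $k\ge4$.

Let $k=3$. Suppose that $h_2$ agents lie in exactly two sets, and call the other $h_3$ agents heavy. Generate the random order by independent uniform times in $[0,1]$. For a heavy agent $v$, choose three of its lines and three further agents on each. These nine agents are distinct. If $v$ has time $\sigma$, the chosen agents make each line known independently with probability $p=3\sigma^2-2\sigma^3$. Hence
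$$\mathbb E(2-j_v)^+\le\int_0^1(2-3p+p^3)\,d\sigma=\tfrac{113}{140},$$
and therefore
$$d\le h_2+\tfrac{113}{140}h_3.\tag{10}$$

Next place all heavy agents first. Let $b_\ell$ count the heavy agents in $P_\ell$, and put $U=\{\ell:b_\ell\le1\}$. Then (9) gives $d\le2h_3+\sum_{\ell\in U}(2-b_\ell)-2$. By Lemma IV.1(a), with $f(\emptyset)=0$,
$$3|U|-3\le f(T)-f(T\setminus U)\le h_2+\sum_{\ell\in U}b_\ell .$$
Thus $\sum_{\ell\in U}(2-b_\ell)\le\frac23\sum_{\ell\in U}(3-b_\ell)\le\frac23h_2+2$, and
$$d\le\tfrac23h_2+2h_3.\tag{11}$$
Combining (10) and (11) with weights $7/8$ and $1/8$ gives $d\le\frac{23}{24}h_2+\frac{153}{160}h_3\le\frac{23}{24}h$. ∎

*Lower bound for $k\ge3$.* Write $\beta=\beta_k$. We use the following bound [20, Theorem 6.2.1]. For $s\ge N\ge2$, the sign conditions of $s$ polynomials of degree at most $D$ in $N$ variables have at most $(50Ds/N)^N$ connected components in total.

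The set $Z_h$ is the projection of a union of sign conditions on the differences $x_i-x_j$ and the collinearity determinants of the points $(x_i,u_i)$. Adding the equations of a coordinate flat leaves at most $h^3$ polynomials, of degree at most two, in $2h$ variables. So $Z_h$ meets each such flat in at most $(50h^2)^{2h}$ components.

We now use a standard covering argument [21]. Take a generically translated grid of mesh $\varepsilon\le1$, and consider its closed cubes that meet $[-\varepsilon,1+\varepsilon]^h$. By Lemma IX.7, grid flats of codimension greater than $\beta h$ miss $Z_h$. At most $2^h(6/\varepsilon)^{\beta h}$ relevant flats remain.

If a cube meets $Z_h$, choose a face of least dimension that does. The relative interior of this face contains a whole component of the intersection of $Z_h$ with its flat. A face belongs to at most $2^h$ cubes. Consequently, the points of $[0,1]^h$ within $\varepsilon$ of $Z_h$ have volume at most
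$$(50h^2)^{2h}\,4^h(6/\varepsilon)^{\beta h}(3\varepsilon)^h\le(C_0h^4\varepsilon^{1-\beta})^h,$$
where $C_0\ge1$ is absolute.

Choose $x$ uniformly in $[0,1]^n$. By Theorem IV.1 and $\binom nh\le(3n/h)^h$,
$$\Pr\big[\operatorname{dist}_\infty(x,\mathcal B_k)<\varepsilon\big]\le2n^2\varepsilon+\sum_{h\ge1}(3C_0n^4\varepsilon^{1-\beta})^h .$$
The first term accounts for repeated entries. For $\varepsilon=(12C_0n^4)^{-1/(1-\beta)}$, the right side is less than one. Since $1/(1-\beta)\le24$, this proves the lower bound with an absolute $c$.

*Upper bound for $k\ge3$.* The bound is trivial for $n<2k$. Otherwise put $B=\lfloor n/(2k)\rfloor$, and round each entry of $x\in[0,1]^n$ to the nearest point $(j+\frac12)/B^2$ with $0\le j<B^2$. The rounded vector either has a repeated entry or satisfies Theorem V.1(a) after an affine normalization. Hence $\mu_k(n)\le1/(2B^2)\le8k^2/n^2$.

*Upper bound for $k=2$.* We may assume that $n\ge6$ and that the entries of $x\in[0,1]^n$ are at least $2^{-n}$ apart, since otherwise the bound is immediate. Choose as leaders the agents with the smallest and largest entries, $x_-$ and $x_+$. The function
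$$y(\xi)=\ln\frac{\xi-x_-}{x_+-\xi}$$
maps $(x_-,x_+)$ onto $\mathbb R$ and has $y'\ge4$. Every follower satisfies $|y(x_v)|\le n$.

There are at least $2^{n-2}/n$ sets of $\lfloor(n-2)/2\rfloor$ followers. Their sums of $y(x_v)$ lie in an interval of length $n^2$, so two of these sums differ by at most $8n^32^{-n}$. Removing common members leaves disjoint nonempty sets $\{v_1,\dots,v_r\}$ and $\{w_1,\dots,w_r\}$. Move $x_{v_1}$ by at most $2n^32^{-n}$ to make the two sums equal. If this creates a repeated entry, we are done.

Otherwise, let $w_i$ sense $v_i$ and the leader at $x_-$. Let $v_{i+1}$ sense $w_i$ and the leader at $x_+$, with indices modulo $r$. Let all other followers sense both leaders. This graph is 2-rooted. A vector $u$ supported on the ring is affine on every follower's set $\bar N_v$ exactly when
$$u_{w_i}=\frac{x_{w_i}-x_-}{x_{v_i}-x_-}\,u_{v_i},\qquad u_{v_{i+1}}=\frac{x_+-x_{v_{i+1}}}{x_+-x_{w_i}}\,u_{w_i}.$$
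The product of the factors around the ring is $\exp\big(\sum_iy(x_{w_i})-\sum_iy(x_{v_i})\big)=1$. Hence a hidden deformation exists, and the perturbed vector lies in $\mathcal B_2$. ∎

## References

[1] T. He and G. Jing, "Distributed non-uniform scaling control of multi-agent formation via matrix-valued constraints," arXiv:2508.02289, 2025.

[2] T. He and G. Jing, "Distributed non-uniform scaling control of multi-agent formation with dynamic agent joining," arXiv:2605.29191, 2026.

[3] T. He and G. Jing, "Laplacian spectral shaping for non-uniform scaling formation control of open multi-agent systems," arXiv:2607.16709, 2026.

[4] Z. Lin, L. Wang, Z. Han, and M. Fu, "Distributed formation control of multi-agent systems using complex Laplacian," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[5] Z. Lin, L. Wang, Z. Chen, M. Fu, and Z. Han, "Necessary and sufficient graphical conditions for affine formation control," *IEEE Trans. Autom. Control*, vol. 61, 2016.

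[6] S. Zhao, "Affine formation maneuver control of multiagent systems," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[7] L. Theran, D. Zelazo, S. Dewar, and B. Schulze, "Formation control from the generic combinatorial viewpoint: edge dynamics and directed sensing," arXiv:2609.13423, 2026.

[8] A.-M. Castravet and J. Tevelev, "Hypertrees, projections, and moduli of stable rational curves," *J. Reine Angew. Math.*, vol. 675, 2013.

[9] C. Shangguan and I. Tamo, "Combinatorial list-decoding of Reed–Solomon codes beyond the Johnson radius," in *Proc. STOC*, 2020.

[10] Z. Guo and Z. Zhang, "Randomly punctured Reed–Solomon codes achieve the list decoding capacity over polynomial-size alphabets," in *Proc. FOCS*, 2023.

[11] O. Alrabiah, V. Guruswami, and R. Li, "Randomly punctured Reed–Solomon codes achieve list-decoding capacity over linear-sized fields," in *Proc. STOC*, 2024.

[12] A. Frank, T. Király, and Z. Király, "On the orientation of graphs and hypergraphs," *Discrete Appl. Math.*, vol. 131, 2003.

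[13] S. A. Burr, B. Grünbaum, and N. J. A. Sloane, "The orchard problem," *Geom. Dedicata*, vol. 2, 1974.

[14] B. Green and T. Tao, "On sets defining few ordinary lines," *Discrete Comput. Geom.*, vol. 50, 2013.

[15] E. Melchior, "Über Vielseite der projektiven Ebene," *Deutsche Math.*, vol. 5, 1941.

[16] L. A. Székely, "Crossing numbers and hard Erdős problems in discrete geometry," *Combin. Probab. Comput.*, vol. 6, 1997.

[17] J. Pach and G. Tóth, "Graphs drawn with few crossings per edge," *Combinatorica*, vol. 17, 1997.

[18] R. Rado, "A theorem on independence relations," *Quart. J. Math.*, vol. 13, 1942.

[19] C. S. Ballantine, "Stabilization by a diagonal matrix," *Proc. Amer. Math. Soc.*, vol. 25, 1970.

[20] J. Matoušek, *Lectures on Discrete Geometry*. Springer, 2002.

[21] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.

[22] J. Brakensiek, M. Dhar, and S. Gopi, "Improved field size bounds for higher order MDS codes," in *Proc. ISIT*, 2023.
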